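# Asymptotic Behaviour of Linear Upper Bounds for the Quadratic Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study quadratic knapsack instances with i.i.d. profits from $[0,1]$ and a capacity proportional to the number $n$ of items. The weights are uniform on $\{1/R,2/R,\dots,1\}$, or on $[0,1]$ (written $R=\infty$). Near-optimal solutions of such instances are known to be trivial to find. We ask how hard it is to prove optimality with the classical linear upper bounds.

For $R\to\infty$ the gap of the Lagrangian bound has order $n^{3/2}+n^2/R$. Its limit law comes from the concave majorant of an integrated Brownian bridge with drift. The stronger bound of Caprara, Pisinger and Toth has a gap of the same order if pair profits vanish with positive probability, and of smaller order otherwise. For the Lagrangian bound, and in the first case also for the stronger one, the smallest branch and bound tree that branches on single variables has $\exp(\Theta(\sqrt n+n/R))$ nodes in probability. For fixed $R$, non-constant pair profits and all but finitely many capacity ratios, it has exponentially many nodes for both bounds. Finally, for $R=\infty$ the Lagrangian bound, as a function of the capacity, has $\Theta(\sqrt n)$ linear pieces in expectation.

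**Keywords:** quadratic knapsack problem, asymptotic analysis, random instances, branch and bound

## 1 Introduction

An instance of the quadratic knapsack problem (QKP) consists of items $V=\{1,\dots,n\}$ with weights $w_i>0$, non-negative profits $p_i$ and $p_{ij}=p_{ji}$, and a capacity $c$. For $S\subseteq V$ put
$$w(S)=\sum_{i\in S}w_i,\qquad f(S)=\sum_{i\in S}p_i+\sum_{i<j,\ i,j\in S}p_{ij}.$$
The task is to compute $Z^*=\max\{f(S):w(S)\le c\}$. The basic linear relaxation is
$$(LP)\qquad \max\ \sum_i p_ix_i+\sum_{i<j}p_{ij}y_{ij}\tag{1}$$
$$\text{s.t.}\quad\sum_i w_ix_i\le c\tag{2}$$
$$0\le y_{ij}=y_{ji}\le x_i\le 1\qquad(i\ne j).\tag{3}$$
Its value $Z^{LP}$ equals the Lagrangian bound of Chaillou et al. (1989). Caprara et al. (1999) add the inequalities
$$\sum_{i\ne j}w_iy_{ij}\le(c-w_j)x_j\qquad(j\in V),\tag{4}$$
and their branch and bound algorithm works with a Lagrangian dual of the resulting program. We denote the value of (1)–(4) by $Z^C$, so that $Z^*\le Z^C\le Z^{LP}$. The bound $Z^C$ is also an ingredient of the reduction method of Pisinger et al. (2007). The breakpoints of $Z^{LP}$ as a function of $c$ drive the heuristic of Hochbaum et al. (2024).

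The standard test instances go back to Gallo et al. (1980). Their weights are uniform on $\{1,\dots,50\}$, and their pair profits are i.i.d. and non-zero with probability $\delta$. Schauer (2016) proved that packing the lightest items is asymptotically optimal on these instances when the capacity is linear in $n$. He pointed out that this does not make exact solution easy. He also recorded two empirical facts: the bound of Caprara et al. is close to the best known solutions, and their algorithm performs better on dense instances. Neither fact follows from his theorem, which concerns feasible solutions only. We therefore ask how good the *upper* bounds are on these instances, and how much branching is needed to close the gap.

The answer rests on a coincidence in the generator. Let the weights be uniform on $[0,1]$ and let $\mu$ be the mean pair profit. The items of weight at most $t$ weigh about $t^2n/2$ and earn about $\mu t^2n^2/2$. To first order, all these sets have the same ratio of profit to weight. This puts uniform weights exactly on the border between distributions for which $Z^{LP}$ is asymptotically tight and distributions for which it is not (Theorem 2). The behaviour of the bounds is then decided by sampling fluctuations and by the rounding of the weights to $R$ values.

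Put $k_n=\sqrt n+n/R$. For a capacity proportional to $n$ we prove the following.

- For $R\to\infty$, both gaps divided by $nk_n$ have explicit limit laws (Theorem 3). The limit for $Z^{LP}$ is almost surely positive. The limit for $Z^C$ is non-increasing in $\delta$, almost surely positive for $\delta<1$, and zero for $\delta=1$.
- For $R\to\infty$, the smallest tree that branches on single variables has $\exp(\Theta(k_n))$ nodes in probability (Theorem 4). This holds for $Z^{LP}$, and for $Z^C$ if $\delta<1$. The lower bound survives the addition of all valid inequalities of the knapsack polytope.
- For fixed $R$, the constant vector solves $(LP)$ with high probability. If the pair profits are non-constant and the capacity ratio avoids finitely many values, both bounds need $2^{\Omega(n)}$ nodes (Theorem 5).
- For $R=\infty$, the expected number of linear pieces of $Z^{LP}$ is $\Theta(\sqrt n)$ (Theorem 6). The worst-case bound is $n$.

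Section 2 treats the gaps, Section 3 branch and bound, and Section 4 the breakpoints. Section 5 applies the results to instance classes from the literature and states what is not covered.

### 1.1 Asymptotic results for related problems

For the random linear knapsack problem, Lueker (1982) showed that the expected gap of the linear relaxation is $O(\log^2n/n)$. Dey et al. (2023) proved that branch and bound has polynomial trees on random binary packing programs with a fixed number of constraints. Our results show that the quadratic problem behaves differently. The upper bound in Theorem 4 borrows their idea of counting 0/1 points with small Lagrangian loss, which we combine with a multiplier that depends on the node.

For the quadratic assignment problem, Burkard and Fincke (1985) showed that all solutions are asymptotically optimal, while Dyer et al. (1986) showed that certain branch and bound algorithms are slow. Theorems 4 and 5 are the counterpart of the latter result for QKP. We know of no earlier probabilistic analysis of the gaps, trees or breakpoints of the two bounds above.

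The concave majorant of integrated Brownian motion was studied in connection with the Burgers equation by Sinai (1992) and Bertoin (1998). Its contact set has Hausdorff dimension $1/2$. This agrees with the exponent in Theorem 6, although we do not use it. Our proof adapts the integration by parts with which Meyer and Woodroofe (2000) related the number of pieces of an isotonic regression to a divergence.

## 2 Asymptotic analysis

We use the inequality of Hoeffding (1963) in the following form.

**Theorem 1.** *Let $X$ be a sum of at most $m$ independent random variables, each with values in an interval of length 1. Then $P[|X-EX|\ge u]\le2\exp(-2u^2/m)$.*

The pair profits $P_{ij}$, $i<j$, are i.i.d. on $[0,1]$ with mean $\mu>0$, and $\delta=P[P_{ij}>0]$. The linear profits $P_i$ are i.i.d. on $[0,1]$ and the weights are i.i.d. on $(0,1]$. All these variables are independent, and the profit distributions do not depend on $n$. The capacity is $c=\lambda n$ for a constant $\lambda>0$.

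We relabel the items so that $w_1\le\dots\le w_n$ and call $[s]=\{1,\dots,s\}$ a *prefix*. Let $[L]$ be the largest feasible prefix and $Z^A=f([L])$.

The weights are *uniform with range $R$* if $w_i=\lceil R\xi_i\rceil/R$, where $\xi_1\le\dots\le\xi_n$ are the order statistics of $n$ independent uniform variables on $[0,1]$. For $R=\infty$ we put $w_i=\xi_i$. The range may depend on $n$, and "$R\to\infty$" includes $R=\infty$.

We write w.h.p. for "with probability tending to 1", and $o_P,O_P$ for estimates in probability. The constants $C_0,C_1,\dots$ depend only on $\lambda$ and $\mu$.

For $x\in[0,1]^n$ let $S_\theta=\{i:x_i>\theta\}$. The best value of (1) for given $x$ is the Lovász extension
$$F(x)=\sum_iP_ix_i+\sum_{i<j}P_{ij}\min(x_i,x_j)=\int_0^1f(S_\theta)\,d\theta,\qquad\text{and}\qquad w\cdot x=\int_0^1w(S_\theta)\,d\theta.\tag{5}$$

### 2.1 Comparison with prefixes

For a set $S$ of size $s$ define
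$$N(S)=\sum_{i<j,\ i,j\in S}(P_{ij}-\mu),\qquad \operatorname{inv}(S)=\sum_{i\in S}i-\frac{s(s+1)}2 .$$
Thus $\operatorname{inv}(S)$ counts the pairs $i<i'$ with $i\notin S$ and $i'\in S$. In particular,
$$|S\setminus[s]|=|[s]\setminus S|\le\sqrt{\operatorname{inv}(S)}.\tag{6}$$
The sets of size $s$ with $\operatorname{inv}(S)=j$ correspond to distinct partitions of the integer $j$. Hence there are at most $e^{\pi\sqrt{2j/3}}\le e^{3\sqrt j}$ of them (Apostol, 1976, Theorem 14.5).

**Lemma 1.** *Given the weights, with probability $1-O(n^{-2})$ the following hold simultaneously, where $s=|S|$ in (a) and (b).*

(a) $|N(S)|\le s^{3/2}\sqrt{\log(en/s)}\le n^{3/2}$ *for all $S\neq\emptyset$.*

(b) $N(S)\le N([s])+\frac\mu8\operatorname{inv}(S)+\frac{16}{\mu}n$ *for all $S$.*

(c) $|N([s'])-N([s])|\le n^{2/3}\sqrt{s'-s}$ *for all $0\le s<s'\le n$.*

(d) *For all $j$ and $s$, the sums $\sum_{i\le s,\,i\ne j}(P_{ij}-\mu)$ and $\sum_{i\le s,\,i\ne j}w_i(\mathbf 1\{P_{ij}>0\}-\delta)$ have absolute value at most $n^{2/3}$.*

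*Proof.* We apply Theorem 1 and union bounds. In (a), each of the at most $(en/s)^s$ sets of size $s$ fails with probability at most $2(en/s)^{-4s}$, and $(en/s)^s\ge en$. In (c) and (d), each of $O(n^2)$ inequalities fails with probability at most $2\exp(-2n^{1/3})$.

For (b) let $\operatorname{inv}(S)=j\ge1$ and $u=\mu j/8+16n/\mu$. By (6), $N(S)-N([s])$ is a signed sum of at most $2n\sqrt j$ centred profits. It therefore exceeds $u$ with probability at most $2\exp(-u^2/(n\sqrt j))$. We have $u^2\ge8jn$, and also $u^2\ge(\mu j/8)^{1/2}(16n/\mu)^{3/2}\ge2\sqrt j\,n^{3/2}$. So $u^2/(n\sqrt j)\ge4\sqrt j+\sqrt n$, and the total failure probability is at most $2(n+1)e^{-\sqrt n}\sum_je^{-\sqrt j}$. □

Call this event $\mathcal G$, and define
$$K=\sqrt n+\max_i|nw_i-i|,\qquad\Phi_\nu(S)=f(S)-\nu w(S),\qquad\Lambda(s)=\Phi_{\mu n}([s]).$$
For uniform weights with range $R$, the Dvoretzky–Kiefer–Wolfowitz inequality $P[\max_i|\xi_i-i/n|>z]\le2e^{-2nz^2}$ (Massart, 1990) gives $EK=O(k_n)$. Expanding the definition of $\Lambda$ gives
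$$\Lambda(s)=\mu\sum_{i\le s}(i-nw_i)+\sum_{i\le s}(P_i-\mu)+N([s]).\tag{7}$$

**Lemma 2.** *On $\mathcal G$, for every set $S$ of size $s$, every $s'$ and every $\nu\ge\mu n/2$,*
$$|n(w(S)-w([s]))-\operatorname{inv}(S)|\le\tfrac14\operatorname{inv}(S)+4K^2,\tag{8}$$
$$\Phi_\nu(S)\le\Phi_\nu([s])-\tfrac\mu4\operatorname{inv}(S)+C_0K^2,\tag{9}$$
$$|\Lambda(s)-\Lambda(s')|\le3K|s-s'|+K^2.\tag{10}$$

*Proof.* By (6), the left side of (8) is at most $2K\sqrt{\operatorname{inv}(S)}$, which proves (8).

Lemma 1(b) gives $f(S)\le f([s])+\frac\mu8\operatorname{inv}(S)+(\frac{16}\mu+1)n$. Since $w(S)\ge w([s])$, inequality (8) gives
$$\nu\,(w(S)-w([s]))\ge\tfrac\mu2\big(\tfrac34\operatorname{inv}(S)-4K^2\big).$$
Subtracting and using $n\le K^2$ proves (9).

Finally, (10) follows from (7), Lemma 1(c) and $n^{2/3}\sqrt d\le\sqrt n\,d+n^{5/6}$. □

### 2.2 Uniform weights are critical

Fix a weight distribution with quantile function $Q$ and mean $\bar w$. Let $\ell:[0,\bar w]\to[0,1]$ be the inverse of $t\mapsto\int_0^tQ(u)\,du$.

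**Theorem 2.** *Let $0<\lambda<\bar w$, and let $g$ be the least concave majorant of $\ell^2$ on $[0,\bar w]$. Then $Z^*/n^2\to\mu\ell(\lambda)^2/2$ and $Z^{LP}/n^2\to\mu g(\lambda)/2$ in probability.*

*Proof.* Extend $\ell$ and $g$ by 1 to the right of $\bar w$. By the Glivenko–Cantelli theorem, $s/n=\ell(w([s])/n)+o_P(1)$ uniformly in $s$. By Lemma 1(a), $f(S)=\mu|S|^2/2+O(n^{3/2})$ on $\mathcal G$. Hence, uniformly in $S$,
$$f(S)\le\tfrac\mu2n^2\big(\ell(w(S)/n)^2+o_P(1)\big),$$
with equality for prefixes. This gives the limit of $Z^*$.

The function $g$ is concave and non-decreasing, so (5) and Jensen's inequality give the upper bound on $Z^{LP}$. A convex combination of the indicator vectors of two prefixes attains it asymptotically. □

For example, if the weights have distribution function $u^\gamma$ on $[0,1]$, then $\ell(a)^2$ is proportional to $a^{2\gamma/(\gamma+1)}$. So $Z^{LP}/Z^*\to1$ for $\gamma\le1$, while the limit exceeds 1 for $\gamma>1$. At $\gamma=1$ the function $\ell(a)^2=2a$ is linear.

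### 2.3 The limit law of the gaps

Let $\beta$ be a standard Brownian bridge. For $\kappa\in[0,1]$ define
$$G(t)=(1-\kappa)\int_0^t\beta(u)\,du-\frac{\kappa t}2,\qquad\Gamma(a)=G(\sqrt{2a})\quad(0\le a\le\tfrac12).$$
For $\lambda\le b\le1/2$ let $\hat\Gamma_b$ be the least concave majorant of $\Gamma$ on $[0,b]$, and put
$$\Delta_b=\hat\Gamma_b(\lambda)-\Gamma(\lambda).$$
Note that $\Delta_b$ is non-decreasing in $b$ and that $\Delta_\lambda=0$.

**Theorem 3.** *Let the weights be uniform with range $R\to\infty$, let $\sqrt n/(\sqrt n+R)\to\kappa$, and let $0<\lambda<1/2$. Put $b_\delta=\min(\lambda/\delta,1/2)$. Then, in distribution,*
$$\frac{\big(Z^{LP}-Z^*,\ Z^C-Z^*\big)}{\mu nk_n}\longrightarrow\big(\Delta_{1/2},\ \Delta_{b_\delta}\big).$$
*Moreover, $\Delta_b>0$ almost surely for every $b\in(\lambda,1/2]$.*

*Proof.*

**Step 1: positivity.** If $\kappa=1$, then $\Gamma$ is strictly convex and the claim is clear. Let $\kappa<1$. The function $\Gamma$ is differentiable at $\lambda$. So $\Delta_b=0$ would imply, for all small $h>0$,
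$$X_h:=\Gamma(\lambda+h)-\Gamma(\lambda)-h\Gamma'(\lambda)\le0.$$
Up to $O(h^2)$, the variable $X_h$ is a positive multiple of the integral of $\beta(\sqrt{2a})-\beta(\sqrt{2\lambda})$ over $a\in[\lambda,\lambda+h]$. Hence $h^{-3/2}X_h$ converges in distribution to a non-degenerate centred normal variable. The event $\limsup_{h\downarrow0}h^{-3/2}X_h>0$ thus has positive probability.

This event depends only on the germ of the increments of $\beta$ after $\sqrt{2\lambda}$. Locally, the law of these increments is absolutely continuous with respect to Wiener measure. By Blumenthal's zero–one law the event has probability 1.

**Step 2: prefixes.** The quantile process $\sqrt n\,(t-\xi_{\lceil tn\rceil})$ converges in distribution to $\beta$ in the uniform norm (Shorack and Wellner, 1986). For finite $R$, Chebyshev's inequality and monotonicity in $t$ give, uniformly in $t$,
$$\frac1n\sum_{i:\ \xi_i\le t}\big(\lceil R\xi_i\rceil-R\xi_i\big)=\frac t2+o_P(1).$$
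By Lemma 1(c), the last two terms of (7) are $O(n^{7/6})$ on $\mathcal G$. Therefore
$$\frac{\Lambda(\lfloor tn\rfloor)}{\mu nk_n}\longrightarrow G(t)\tag{11}$$
in distribution in the uniform norm. By Skorokhod's representation theorem we may assume that (11) holds in probability.

Extend $\Gamma$ as a constant to the right of $1/2$. Since $w([s])/n=(s/n)^2/2+o_P(1)$, we obtain, uniformly in $s$,
$$f([s])=\mu n\,w([s])+\mu nk_n\big(\Gamma(w([s])/n)+o_P(1)\big).\tag{12}$$

**Step 3: arbitrary sets.** Uniformly in $S$ we have
$$f(S)\le\mu n\,w(S)+\mu nk_n\big(\Gamma(w(S)/n)+o_P(1)\big).\tag{13}$$
To see this, apply (9) with $\nu=\mu n$. Note that $K^2=o_P(nk_n)$, because $k_n=o(n)$. If $\operatorname{inv}(S)\le n^{3/2}k_n^{1/2}$, then (8) gives $w(S)-w([s])=o_P(n)$, and (13) follows from (12) and the uniform continuity of $\Gamma$. Otherwise $\operatorname{inv}(S)/(nk_n)\ge\sqrt{n/k_n}\to\infty$, and the negative term in (9) gives (13).

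By (12), $Z^A=\mu nc+\mu nk_n(\Gamma(\lambda)+o_P(1))$. Let $x$ satisfy $w\cdot x\le c$ and $F(x)\ge Z^A$, and put $m(\theta)=w(S_\theta)/n$. Integrating (13) shows first that $c-w\cdot x=O_P(k_n)$, and then that
$$\int_0^1m(\theta)\,d\theta=\lambda-o_P(1),\qquad F(x)\le\mu nc+\mu nk_n\Big(\int_0^1\Gamma(m(\theta))\,d\theta+o_P(1)\Big).\tag{14}$$
For integral $x$ the function $m$ is constant on $[0,1)$. It follows that
$$Z^*=\mu nc+\mu nk_n\big(\Gamma(\lambda)+o_P(1)\big).\tag{15}$$
In particular, (14) and (15) give $Z^{LP}-Z^*=O_P(nk_n)$.

**Step 4: lower bounds on the gaps.** Let $b=1/2$ for $Z^{LP}$ and $b=b_\delta$ for $Z^C$. If $b=\lambda$ there is nothing to prove. Otherwise fix $b'\in(\lambda,b)$. By Step 1, $\hat\Gamma_{b'}(\lambda)$ is the value at $\lambda$ of a chord of $\Gamma$ over some interval $[a_1,a_2]$ with $a_1<\lambda<a_2\le b'$.

Choose prefixes $A\subset B$ with $w(A)/n\to a_1$ and $w(B)/n\to a_2$. Let $\bar x$ be the convex combination of their indicator vectors with $w\cdot\bar x=c$. By (5), (12) and (15),
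$$F(\bar x)=Z^*+\mu nk_n\big(\Delta_{b'}+o_P(1)\big).\tag{16}$$
If $b=b_\delta$, then $\delta b'<\lambda$. Lemma 1(d) then gives a constant $\eta>0$ such that w.h.p.
$$\sum_{i\in B\setminus\{j\}}w_i\mathbf 1\{P_{ij}>0\}\le c-\eta n\qquad\text{for all }j.\tag{17}$$
Hence $y_{ij}=\min(\bar x_i,\bar x_j)\mathbf 1\{P_{ij}>0\}$ satisfies (4) and has objective value $F(\bar x)$. Finally, $\Delta_{b'}\to\Delta_b$ as $b'\uparrow b$.

**Step 5: upper bounds on the gaps.** Let $b$ be as in Step 4, and let $(x,y)$ be optimal for the corresponding relaxation. Fix $\varepsilon\in(0,1)$. We claim that w.h.p.
$$m(\varepsilon)\le b+\varepsilon.\tag{18}$$
This suffices. Indeed, $m$ is non-increasing, so $m$ and $\min(m,b)$ then differ by at most $\varepsilon$ outside $[0,\varepsilon)$. Jensen's inequality, (14) and the continuity of $\Gamma$ and $\hat\Gamma_b$ bound $\int\Gamma(m)$ by $\hat\Gamma_b(\lambda)+o_P(1)$ plus a term that vanishes as $\varepsilon\to0$.

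For $b=1/2$, (18) holds because $w(V)/n\to1/2$. It remains to treat $Z^C$ with $b=\lambda/\delta<1/2$. Suppose that (18) fails.

The function $\bar m(\theta)=\theta^{-1}\int_0^\theta m$ is continuous and non-increasing, with $\bar m(\varepsilon)>b+\varepsilon$ and $\bar m(1)\le\lambda\le b$. Choose $\theta_1>\varepsilon$ with $\bar m(\theta_1)=b+\varepsilon/2$, and put $J=\{j:\varepsilon<x_j\le\theta_1\}$. Since $m(\theta_1)\le\bar m(\theta_1)$,
$$|J|\ge w(J)=n\big(m(\varepsilon)-m(\theta_1)\big)\ge\varepsilon n/2.$$
Every $j\in J$ satisfies
$$\sum_iw_i\min(x_i,x_j)=nx_j\bar m(x_j)\ge nx_j(b+\varepsilon/2).\tag{19}$$

Choose a constant $\tau>0$ such that $\delta_\tau=P[P_{ij}>\tau]$ satisfies $\delta_\tau(b+\varepsilon/2)\ge\lambda+\delta\varepsilon/4$. Theorem 1 and a union bound over the $4^n$ pairs of 0/1 vectors show that w.h.p.
$$\Big|\sum_{i\ne j}\big(\mathbf 1\{P_{ij}>\tau\}-\delta_\tau\big)u_iv_j\Big|\le2n^{3/2}.$$
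By bilinearity this extends to all $u,v\in[0,1]^n$. Take $u_i=w_i\mathbf 1\{x_i>\theta\}$ and $v_j=\mathbf 1\{j\in J,\,x_j>\theta\}$, and integrate over $\theta$. Together with (19) this yields
$$\sum_{j\in J}\sum_{i\ne j}w_i\mathbf 1\{P_{ij}>\tau\}\min(x_i,x_j)\ge\Big(\lambda+\frac{\delta\varepsilon}4\Big)n\sum_{j\in J}x_j-O(n^{3/2}).$$
On the other hand, (4) gives $\sum_{j\in J}\sum_{i\ne j}w_iy_{ij}\le\lambda n\sum_{j\in J}x_j$. Since $\sum_{j\in J}x_j\ge\varepsilon^2n/2$, we get
$$F(x)-Z^C=\sum_{i<j}P_{ij}\big(\min(x_i,x_j)-y_{ij}\big)\ge\frac{\tau\delta\varepsilon^3}{16}n^2-O(n^{3/2}).$$
But $F(x)-Z^C\le Z^{LP}-Z^*=o_P(n^2)$. This contradiction proves (18) and the theorem. □

**Remark 1.** The formula shows how the density enters. The relaxation gains by mixing a light packing with an overweight one. Inequality (4) need only count pairs with positive profit, so it tolerates packings of weight up to $c/\delta$.

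## 3 Branch and bound

A *node* fixes some variables to 0 or 1. Its bound is obtained by applying the relaxation to the reduced instance: items fixed to 1 are packed, their pair profits move into the linear profits, and the capacity is reduced. Every inner node of a *tree* branches on one free variable. Every leaf must be infeasible or have bound at most $Z^*$. The lower bounds below thus hold for every branching rule, even if $Z^*$ is known in advance.

We say that *knapsack cuts are allowed* if, at each node, $x$ is also required to lie in the convex hull of the feasible 0/1 solutions. For residual capacity $c'$, this hull contains every $x$ with entries in $[0,1]$ and $w\cdot x\le c'-1$. Indeed, the vertices of that polytope have at most one fractional entry, and both of their roundings are feasible.

**Theorem 4.** *Let the weights be uniform with range $R\to\infty$, let $0<\lambda<1/2$, and let $\omega_n\to\infty$ arbitrarily slowly. Then w.h.p. the following hold.*

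(a) *Every tree for $Z^{LP}$ has at least $2^{k_n/\omega_n}$ nodes. If $\delta<1$, the same is true for $Z^C$. Both statements hold even if knapsack cuts are allowed.*

(b) *Branch and bound with either bound, started with the incumbent $Z^A$ and branching in the order $L,L+1,L-1,L+2,\dots$, generates at most $2^{\omega_nk_n}$ nodes.*

*Proof.* (a) By passing to subsequences we may assume that $\sqrt n/(\sqrt n+R)$ converges. Let $\bar x$ be the vector from Step 4 of the preceding proof, and put $q=\lfloor k_n/\omega_n\rfloor$ and $\gamma=(q+1)/c$.

Consider a node with at most $q$ fixed variables. Its residual capacity satisfies $c'\ge c-q$. Let $x$ agree with the fixed values, and let $x_i=(1-\gamma)\bar x_i$ for free $i$. The free part of $x$ has weight at most $c-q-1\le c'-1$, so it satisfies all knapsack cuts.

For free $i,j$ put $y_{ij}=\min(x_i,x_j)\mathbf 1\{P_{ij}>0\}$. In the case of $Z^C$, (17) and $q=o(n)$ give
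$$\sum_{i\text{ free},\ i\ne j}w_iy_{ij}\le(c-\eta n)x_j\le(c'-w_j)x_j.$$
So the bound of the node is at least $F(x)$. The function $F$ is $n$-Lipschitz in the $\ell_1$-norm, hence
$$F(x)\ge F(\bar x)-n(q+\gamma n)=F(\bar x)-o(nk_n).$$
By (16) and $\Delta_{b'}>0$, this exceeds $Z^*$ w.h.p., simultaneously for all such nodes. So no node of depth at most $q$ is a leaf.

(b) Since $K=O_P(k_n)$, it suffices to bound the number of nodes by $e^{O(K)}$ on $\mathcal G$. Put $H=\lceil96K/(\mu\lambda)\rceil$. As $K=o_P(n)$ and $L/n\to\sqrt{2\lambda}<1$, we may assume that $H<L$, $L+H\le n$ and $w([L-H])\ge\lambda n/2$.

The first $2H$ branchings fix the *core* $\{L-H+1,\dots,L+H\}$ and create fewer than $2^{2H+1}$ nodes. Consider a node of depth at least $2H$ at which $j$ core items are fixed to 1. Put
$$s_0=L-H+j,\qquad\tau=\begin{cases}\ \ \mu H/16&\text{if }j\ge H,\\-\mu H/16&\text{if }j<H,\end{cases}\qquad\nu=\mu n+\tau\ge\frac{\mu n}2.$$
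If the node is branched on, its bound exceeds $Z^A$. By (5) there is then a set $S$, consistent with the node, such that
$$\Phi_\nu(S)+\nu c>Z^A.\tag{20}$$
Let $s=|S|$ and $d=s-s_0$. We claim that
$$X:=\tau\big(w([s])-w([s_0])\big)+\frac\mu8\operatorname{inv}(S)\ge\frac{\mu\lambda}{32}H|d|.\tag{21}$$

Suppose first that $\tau d\ge0$. The mean weight in $[s_0]$ is at least $\lambda/2$. Since the weights are sorted, $|w([s])-w([s_0])|\ge\lambda|d|/2$, and (21) follows.

Suppose next that $\tau d<0$. If $j\ge H$ and $d<0$, then $S$ misses at least $|d|$ items below the core and contains at least $H$ core items. If $j<H$ and $d>0$, then $S$ contains at least $d$ items above the core and misses more than $H$ core items. In both cases $\operatorname{inv}(S)\ge H|d|$. Therefore $X\ge\mu H|d|/8-\mu H|d|/16$, which proves (21).

We have $0\le c-w([L])\le1$ and $|c-w([s_0])|\le H+1$. Thus (9), (10) and (21) give
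$$\begin{aligned}\Phi_\nu(S)+\nu c-Z^A&\le\Lambda(s)-\Lambda(L)+\mu n+|\tau|(H+1)-X-\tfrac\mu8\operatorname{inv}(S)+C_0K^2\\&\le\Big(3K-\frac{\mu\lambda H}{32}\Big)|d|+C_1K^2-\tfrac\mu8\operatorname{inv}(S).\end{aligned}$$
The coefficient of $|d|$ is non-positive by the choice of $H$. So (20) forces $\operatorname{inv}(S)\le C_2K^2$. There are at most $(n+1)\sum_{i\le C_2K^2}e^{3\sqrt i}=e^{O(K)}$ such sets. Each of them is consistent with at most $n+1$ nodes, and (b) follows. □

For fixed $R$ we have $\bar w=(R+1)/(2R)$. The function $\ell$ is then piecewise linear, with $\ell(\lambda_t)=t/R$ at the points $\lambda_t=t(t+1)/(2R^2)$, $t=0,\dots,R$.

**Theorem 5.** *Let the weights be uniform with a fixed range $R\ge1$, and let $0<\lambda<\bar w$.*

(a) *W.h.p. the constant vector $x_i=c/w(V)$ is optimal for $(LP)$. Moreover, $Z^{LP}/Z^*\to\lambda/(\bar w\,\ell(\lambda)^2)>1$ in probability.*

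(b) *Suppose that $P_{ij}$ has variance $\sigma^2>0$ and that $\lambda\notin\{\lambda_1,\dots,\lambda_{R-1}\}$. Then there is $\varepsilon_1>0$ such that w.h.p. every tree for $Z^C$ or $Z^{LP}$ has at least $2^{\varepsilon_1n}$ nodes, even if knapsack cuts are allowed.*

*Proof.* (a) We have $\ell(a)^2<a/\bar w$ for $0<a<\bar w$. At $a=\lambda_t$ this is the inequality $t/R<(t+1)/(R+1)$, and between these points $\ell^2$ is strictly convex.

Put $\nu=f(V)/w(V)=(1+o_P(1))\mu nR/(R+1)$ and $\varepsilon=\mu/(2R+2)$. We show that w.h.p. $f(S)\le\nu w(S)$ for all $S$.

- For $\varepsilon n\le|S|\le(1-\varepsilon)n$, this follows from the strict inequality above and the uniform estimates in the proof of Theorem 2.
- For $|S|<\varepsilon n$, we have $f(S)\le|S|^2\le\varepsilon nR\,w(S)\le\nu w(S)$.
- For $|S|>(1-\varepsilon)n$, Lemma 1(d) shows that every item outside $S$ has total pair profit at least $\mu n-\varepsilon n-o(n)\ge\nu$ with $S$. Hence $f(V)-f(S)\ge\nu\,w(V\setminus S)$.

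By (5), $Z^{LP}\le\nu c$, and the constant vector attains this value. The limit of the ratio follows from Theorem 2.

(b) It suffices to treat $Z^C$. Let $\lambda_{t-1}<\lambda<\lambda_t$, and let $D$ be the set of items of weight $t/R$. Let $\bar x$ equal 1 on lighter items, 0 on heavier items and $\alpha$ on $D$, where $\alpha$ is chosen so that $w\cdot\bar x=c$. Then $\alpha$ tends in probability to a constant $\alpha_0\in(0,1)$.

Put $\varepsilon=\alpha_0^2(1-\alpha_0)/5$, $q=\lfloor\varepsilon_1n\rfloor$ and $\gamma=(2q+2n^{2/3}+1)/c$, where $\varepsilon_1$ is so small that $\gamma\le1/2$. At a node with at most $q$ fixed variables, define for free $i,j$
$$x_i=(1-\gamma)\bar x_i,\qquad y_{ij}=x_ix_j+\varepsilon(P_{ij}-\mu)\mathbf 1\{i,j\in D\}.$$
For free $j\in D$ we have $\varepsilon\le\min(x_j^2,\,x_j(1-x_j))$ w.h.p., so (3) holds. Since $D$ is a difference of two prefixes, Lemma 1(d) gives
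$$\sum_{i\text{ free},\ i\ne j}w_iy_{ij}\le x_j(1-\gamma)c+\varepsilon(2n^{2/3}+q)\mathbf 1\{j\in D\}\le x_j(c-q-1).$$
So (4) holds, and so do the knapsack cuts.

Let $M(x)=\sum P_ix_i+\sum_{i<j}P_{ij}x_ix_j$. Then $M(\bar x)$ is the expected value of $f$ on a random set containing each item $i$ independently with probability $\bar x_i$. Lemma 1(a), Jensen's inequality and Theorem 2 give $M(\bar x)\ge Z^*-o_P(n^2)$. Also,
$$\sum_{i<j,\ i,j\in D}P_{ij}(P_{ij}-\mu)=\frac{\sigma^2n^2}{2R^2}+o_P(n^2).$$
Since $M$ is $n$-Lipschitz in the $\ell_1$-norm, the bound of every such node is at least
$$Z^*+\frac{\varepsilon\sigma^2}{2R^2}n^2-O(qn)-o_P(n^2).$$
This exceeds $Z^*$ if $\varepsilon_1$ is small enough. □

## 4 Breakpoints

As a function of $c\in[0,w(V)]$, the bound $Z^{LP}$ is concave and piecewise linear. Let $r$ be the number of its linear pieces.

**Theorem 6.** *If the weights are uniform on $[0,1]$, then $Er=\Theta(\sqrt n)$.*

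We first recall the structure of this function (Fujishige, 1980; Gallo et al., 1989). For $\nu>0$ the function $\Phi_\nu$ is supermodular, so it has a largest maximizer $S(\nu)$. We have $i\in S(\nu)$ if and only if $\nu\le\nu_i$, where
$$\nu_i=\max_{S\ni i}\ \min_{T\subseteq S\setminus\{i\}}\frac{f(S)-f(T)}{w(S\setminus T)}.\tag{22}$$
Indeed, if $i\in S(\nu)$, then $S=S(\nu)$ shows that $\nu\le\nu_i$. Conversely, let $\nu\le\nu_i$, let $S$ attain the maximum, and suppose that $i\notin S(\nu)$. Then $\Phi_\nu(S)\ge\Phi_\nu(S\cap S(\nu))$. By supermodularity $S\cup S(\nu)$ is a maximizer too, a contradiction.

By (5) and linear programming duality, $Z^{LP}=\min_{\nu\ge0}(\nu c+\max_S\Phi_\nu(S))$. The slopes of $Z^{LP}$ are therefore the distinct values among $\nu_1,\dots,\nu_n$. By (22), each $\nu_i$ is locally Lipschitz and non-increasing in every weight.

Let $\nu_i^1\le\nu_i$ be the value of (22) after $w_i$ is replaced by 1. Let $\Psi(\nu)$ be $\log(\nu/(\mu n))$ truncated to the interval $[-\log2,\log2]$. Let $r_0$ be the number of slopes in $(\mu n/2,\,2\mu n)$.

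**Lemma 3.** *For weights uniform on $[0,1]$,*
$$Er_0=E\sum_i\big(\Psi(\nu_i)-\Psi(\nu_i^1)\big).$$

*Proof.* Use the original labels, so that the weights are independent, and condition on the profits. Let $\nu>0$ be a slope, $D=\{i:\nu_i=\nu\}$ and $S=S(\nu)$. Both $S$ and $S\setminus D$ maximize $\Phi_\nu$, so
$$\nu=\frac{f(S)-f(S\setminus D)}{w(D)}.\tag{23}$$
Outside a null set of weight vectors, distinct positive functions of $w$ occurring in (22) take distinct values, none equal to $\mu n/2$ or $2\mu n$. By continuity, $\nu_i$ then agrees with the function (23) in a neighbourhood of $w$, for every $i\in D$.

Consequently $\partial\Psi(\nu_i)/\partial w_i$ equals $-1/w(D)$ if $\nu\in(\mu n/2,2\mu n)$, and 0 otherwise. Summing over all slopes, we get almost everywhere
$$r_0=-\sum_iw_i\,\frac{\partial\Psi(\nu_i)}{\partial w_i}.$$
Now integrate the $i$-th term over $w_i$. The lemma follows from the identity $-\int_0^1u\psi'(u)\,du=\int_0^1(\psi(u)-\psi(1))\,du$, which holds for bounded, monotone, locally Lipschitz $\psi$ on $(0,1]$. □

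*Proof of Theorem 6.*

**Upper bound.** Write $\Psi^+$ and $\Psi^-$ for the positive and negative parts of $\Psi$. An item with $\nu_i\ge2\mu n$ has $\Psi^+(\nu_i)=\log2$. An item with $\nu_i\le\mu n/2$ has $\Psi^-(\nu_i^1)=\log2$. By Lemma 3 it therefore suffices to prove
$$E\sum_i\Psi^+(\nu_i)=O(\sqrt n)\qquad\text{and}\qquad E\sum_i\Psi^-(\nu_i^1)=O(\sqrt n).\tag{24}$$
Since $\Psi$ is bounded, events of probability $O(n^{-2})$ can be ignored.

For the first estimate, put
$$\zeta_s=2\sqrt{\frac{\log(en/s)}s},\qquad\eta_s=\sum_i\frac{|nw_i-i|}{\max(i,s)^2}.$$
The order statistics satisfy $E|nw_i-i|\le2\sqrt i$, so $E\eta_s=O(s^{-1/2})$. On $\mathcal G$, every set $S$ with $|S|\ge s$ satisfies
$$f(S)\le|S|^2(\mu/2+\zeta_s),\qquad n\,w(S)\ge|S|^2(1/2-\eta_s).$$
Let $\nu$ be the $s$-th largest of the $\nu_i$. If $\nu>0$, then $|S(\nu)|\ge s$ and $\nu\le f(S(\nu))/w(S(\nu))$. It follows that
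$$\Psi^+(\nu)\le2\zeta_s/\mu+4\eta_s,$$
where the case $\eta_s>1/4$ is trivial. Summing over $s$ proves the first estimate.

For the second, we show that on $\mathcal G$, if $16K\le\mu n/2$, then
$$|S(\mu n-16K)|\ge n-(C_0+1)K.\tag{25}$$
Let $\nu=\mu n-16K$ and $|S(\nu)|=n-d$. The mean weight is at least $1/2-K/n\ge1/4$, so the $d$ heaviest items weigh at least $d/4$. By (9) and (10),
$$0\le\Phi_\nu(S(\nu))-\Phi_\nu(V)\le C_0K^2+(3Kd+K^2)-4Kd,$$
which is (25).

Now fix an item $i$ in the original labelling. Apply (25) to the instance without $i$, and mark the quantities of that instance with a prime. If $16K'>\mu(n-1)/2$, the trivial bound $\Psi^-\le\log2=O(K'/n)$ suffices. Otherwise put
$$\nu=\mu(n-1)-16K',\qquad\rho=\sum_{j\in S'(\nu)}P_{ij}.$$
For $0<\tilde\nu\le\min(\nu,\rho)$ we have $S'(\tilde\nu)\supseteq S'(\nu)$. Adding $i$, with weight 1, to $S'(\tilde\nu)$ therefore does not decrease $\Phi_{\tilde\nu}$. Hence $\nu_i^1\ge\min(\nu,\rho)$.

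The profits $P_{ij}$ are independent of the smaller instance. So, conditionally on that instance, $E\big|\rho-\mu|S'(\nu)|\big|\le\sqrt n$. We also have $\Psi^-(u)\le2(1-u/(\mu n))^+$ for $u\ge0$. Together with (25) these facts give
$$E\Psi^-(\nu_i^1)=O\Big(\frac{EK'+\sqrt n}{n}\Big)=O(n^{-1/2}).$$
This proves (24).

**Lower bound.** Put $\nu^\pm=\mu(n\pm\sqrt n)$. By (11) with $\kappa=0$,
$$\frac{\Phi_{\nu^\pm}([\lfloor tn\rfloor])}{\mu n^{3/2}}\longrightarrow G(t)\mp\frac{t^2}2.$$
The law of $\beta$ has full support among continuous functions vanishing at 0 and 1. So with some probability $p>0$,
$$G(1/2)>1+\max\{G(t):t\notin(1/4,3/4)\}.$$
By (9), the prefix of size $|S(\nu^\pm)|$ maximizes $\Phi_{\nu^\pm}$ among prefixes up to an error $C_0K^2=O_P(n)$. Also by (9), $\operatorname{inv}(S(\nu^\pm))=O_P(n)$. Hence, with probability at least $p-o(1)$,
$$n/4\le|S(\nu^+)|\le|S(\nu^-)|\le3n/4.$$
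By (6) and Lemma 1(d) we may also assume that, for all $i$,
$$P_i+\sum_{j\in S(\nu^-)\setminus\{i\}}P_{ij}\le\tfrac34\mu n+o(n)<\nu^-.\tag{26}$$

Raising $w_i$ to 1 can only shrink $S(\nu^-)$. By (26), an item of weight 1 cannot belong to the resulting maximizer. Thus $\nu_i^1<\nu^-$ for all $i$, whereas $\nu_i\ge\nu^+$ for at least $n/4$ items. All terms in Lemma 3 are non-negative, so
$$Er\ge Er_0\ge(p-o(1))\,\frac n4\log\frac{\nu^+}{\nu^-}\ge\Big(\frac p2-o(1)\Big)\sqrt n.\qquad\square$$

## 5 QKP-Instances

### 5.1 Classical instances of Gallo et al. (1980)

After rescaling, these instances have uniform weights with range $R=50$, and non-constant pair profits for every density $\delta>0$. Their capacity is drawn uniformly between the largest possible weight and the total weight.

The proof of Theorem 5 uses only that $c/n\to\lambda$ in probability. We may therefore condition on the uniform variable that determines $c$, and the resulting $\lambda$ almost surely avoids the exceptional values. It follows that, for every $\omega_n\to\infty$, both bounds need at least $2^{n/\omega_n}$ nodes w.h.p. The proof also shows that w.h.p. no variable can be fixed by comparing the bound of one of its two branches with the incumbent.

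The relative gap is nevertheless small. At $\lambda=\lambda_t$, Theorem 5(a) gives
$$\frac{Z^{LP}}{Z^*}\to\frac{R(t+1)}{(R+1)t},$$
which is about $1.008$ for $R=50$ and $t=35$. By Theorem 2, such tightness depends on the choice of the weight distribution.

The two terms of $k_n$ are equal at $n=R^2=2500$. This suggests that Theorem 3, with $0<\kappa<1$, is the relevant description for instances with a few thousand items. Its dependence on $\delta$ agrees with the observed preference of the algorithm of Caprara et al. (1999) for dense instances. These two comments are interpretations of asymptotic results, and we report no experiments.

### 5.2 Densest-$k$ subgraph instances of Pisinger et al. (2007)

Here $R=1$ and the pair profits are Bernoulli variables with parameter $\delta\in(0,1)$. There are no exceptional capacities. For $k=\lambda n$ with $0<\lambda<1$, Theorem 5 gives $Z^{LP}/Z^*\to1/\lambda$, and trees of size $2^{\Omega(n)}$ for both bounds.

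### 5.3 Cases not covered

The dispersion instances of Pisinger et al. (2007) and the hidden clique instances of Schauer (2016) lie outside our model. Our lower bounds concern the two linear bounds, with knapsack cuts, and branching on single variables. They make no claim about semidefinite bounds, other disjunctions or other exact algorithms. For $Z^C$ with $\delta=1$ and $R\to\infty$, we prove only that the gap is $o_P(nk_n)$ and that the upper bound of Theorem 4(b) holds. The exact orders in this case are not determined here.
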